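# The Time–Quality Tradeoff of $k$-means Seeding Under a Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

On many real datasets the $k$-means cost decays like a power $k^{-\varepsilon}$. Shah, Agrawal and Jaiswal explained this by the manifold hypothesis, which gives $\varepsilon=2/d$ in intrinsic dimension $d$. They obtained an $O(\rho^{-2}\log k)$ approximation in time $O(nD)+\widetilde O(k^{1+\varepsilon+\rho})$.

We study what the power law alone makes possible. Suppose that $\mathrm{opt}_j\le K(k/j)^\varepsilon\,\mathrm{opt}_k$ for all $j\le k$, where $0<\varepsilon\le2$, and put $\theta=\varepsilon/(1+\varepsilon)=2/(d+2)$. For every fixed $\rho\in(0,1)$, we select $k$ data points with expected approximation ratio
$$2K\cdot\big(O(1/(\varepsilon\rho))\big)^{\theta}$$
in time $\widetilde O(nD+k^{1+\rho})$, where $\widetilde O$ hides logarithms of $n$ and of the aspect ratio.

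We also prove a conditional lower bound. Assume that the light bulb problem with $m$ vectors and noise $\eta$ needs time $m^{1+\Omega(\eta)}$. Then, for small $\rho$, selecting $k$ data points in time $O((nD)^{1+\rho})$ forces ratio $2\cdot(\Omega(1/\rho))^\theta$, even for $K$ arbitrarily close to $1$. Under this hypothesis the exponent is therefore optimal for every $d\ge1$, and the leading constant is optimal as $d\to\infty$. Under the same hypothesis, an algorithm that must output the clusters themselves has ratio $\Omega(1/\rho)$, so the scaling law helps with finding centers but not with labelling points.

## 1 Introduction

Given a dataset $\mathcal X$ of $n$ points in $\mathbb R^D$, the $k$-means problem asks for a set $C$ of $k$ centers minimizing
$$\mathrm{cost}(\mathcal X,C)=\sum_{x\in\mathcal X}\mathrm{dist}(x,C)^2 .$$
We write $\mathrm{opt}_j=\mathrm{opt}_j(\mathcal X)$ for the optimum with $j$ centers placed anywhere in $\mathbb R^D$. A *seeding algorithm* returns the indices of $k$ input points, to be used as centers.

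The standard seeding algorithm is $k$-means++ [3], which takes time $O(nkD)$. Faster algorithms use approximate nearest neighbor search (ANNS). With query time $k^\rho$, squared distances can be approximated within a factor $O(1/\rho)$. That factor, or a power of it, then appears in the approximation ratio [6, 9, 12, 23].

**Beyond worst case analysis.** Shah, Agrawal and Jaiswal [23] measured the cost as a function of $k$ on twelve image, text and tabular datasets. They found power laws with exponents between $0.05$ and $0.27$. Quantization theory predicts such a law for data on a $d$-dimensional manifold, with exponent $2/d$ [10]. They used the law to bound the running time of their algorithm Qkmeans. Its approximation guarantee remained a worst case one.

> **Motivating Questions**
>
> 1. Does a scaling law improve the *quality* that a fast seeding algorithm can guarantee?
> 2. If so, what is the best quality available in a given amount of time?

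**Contributions.**

1. We give a seeding algorithm for which the ANNS error enters the ratio only through its power $2/(d+2)$.
2. We show that this power, and asymptotically the leading constant, cannot be improved without a faster algorithm for the light bulb problem.
3. We remove the $\log k$ factor from the guarantee of Qkmeans under the scaling law, and reduce its $\rho^{-2}$ to $\rho^{-\varepsilon}$.

### 1.1 Our Contributions

We allow repeated points and assume that $\mathcal X$ has more than $k$ distinct locations. All nonzero distances lie in a known interval $[1,\Delta]$. The notation $\widetilde O$ hides powers of $\log(n\Delta)$ and constants depending on the fixed parameter $\rho$. The letter $A$ denotes an absolute constant, which may differ between statements.

**Assumption 1 (Scaling law).** For some $\varepsilon\in(0,2]$ and $K\ge1$,
$$\mathrm{opt}_j\le K(k/j)^{\varepsilon}\,\mathrm{opt}_k\qquad(1\le j\le k).$$
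Throughout, $\theta=\varepsilon/(1+\varepsilon)$.

This is a condition on the cost curve alone. For a given $\varepsilon$, the best $K$ can be estimated within a constant factor by running a constant-factor approximation at $O(\log k)$ values of $j$.

The manifold hypothesis implies it. For a density $f$ on a compact $d$-manifold, bounded above and below on its support, Appendix A of [23] shows that with high probability
$$\mathrm{opt}_j/n=\Theta_f(j^{-2/d})\pm O_f\big(\sqrt{jD\log n/n}\big)\qquad(j\le k).$$
Thus Assumption 1 holds with $\varepsilon=2/d$ and $K=O_f(1)$ once $n$ exceeds a large enough multiple of $k^{1+4/d}D\log n$.

Our first result needs no scaling law.

**Theorem 2 (Guarantee for all datasets).** Fix $\rho\in(0,1)$ and let $h=\max(1,\lfloor k/1000\rfloor)$. Algorithm 2 runs in time $\widetilde O(nD+k^{1+\rho})$ and returns $k$ data points $C$ such that, for every $j\ge1$,
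$$\mathbf E[\mathrm{cost}(\mathcal X,C)]\le 2\,\mathrm{opt}_j+\frac{A}{\rho}\cdot\frac jk\cdot\mathrm{opt}_h .$$
A variant runs in time $\widetilde O(nD)$ and satisfies the same bound with $\log^2(n\Delta)$ in place of $1/\rho$.

The ANNS error multiplies only the second term. Decreasing $j$ shrinks that term, and a scaling law limits the resulting growth of the first.

**Theorem 3 (Main Theorem).** Under Assumption 1, the same algorithm, which is told neither $\varepsilon$ nor $K$, satisfies
$$\mathbf E[\mathrm{cost}(\mathcal X,C)]\le 2K\Big(\frac{A}{\varepsilon\rho}\Big)^{\theta}\mathrm{opt}_k .$$
The $\widetilde O(nD)$ time variant has expected ratio $O\big(K\log^{2\theta}(n\Delta)\big)$.

For example, when $d=20$ and $K=O(1)$, the ratio is $O(\rho^{-1/11})$.

Our lower bound starts from the *light bulb problem* [25]. The input consists of sign vectors $a_1,\dots,a_m,b_1,\dots,b_m$ of length $\lceil\log m\rceil^4$. They are independent and uniform, with one exception. For a hidden uniform pair $(i^*,j^*)$, the vector $b_{j^*}$ is obtained from $a_{i^*}$ by flipping each coordinate independently with probability $\eta$. The task is to find the pair.

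**Assumption 4 (Light bulb hypothesis).** There is a constant $\kappa\in(0,1)$ such that, for every fixed $\eta\in(0,1/2)$, no randomized algorithm with running time $O(m^{1+\kappa\eta})$ succeeds with probability at least $2/3$ for all large $m$.

For small $\eta$, the best algorithms we know take time $m^{1+\Theta(\eta)}$ [8, 20]. The algorithms based on fast matrix multiplication [14, 24] have exponents bounded away from $1$. The hypothesis says that the linear dependence on $\eta$ cannot be improved. It is unproved, and we use it only in the next theorem.

**Theorem 5 (Lower bounds).** Under Assumption 4 there is $c>0$ with the following property. Let $\varepsilon\in(0,2]$, $\rho\in(0,c)$ and $\delta\in(0,1)$. Consider the instances with $\Delta\le n^2$ and
$$(1-\delta)\Big(\frac{k}{j+1}\Big)^{\varepsilon}\le\frac{\mathrm{opt}_j}{\mathrm{opt}_k}\le(1+\delta)\Big(\frac kj\Big)^{\varepsilon}\qquad(1\le j\le k).\tag{1}$$
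No randomized algorithm with running time $O((nD)^{1+\rho})$ does either of the following on all these instances.

1. Return at most $k$ input points with expected cost at most $2(c/\rho)^\theta\,\mathrm{opt}_k$.
2. Return a partition into at most $k$ clusters whose expected cost, with each cluster served by its centroid, is at most $(c/\rho)\,\mathrm{opt}_k$.

Note that (1) is a two-sided power law over the whole range of $j$. As $K\to1$, the ratios in Theorem 3 and Theorem 5(1) differ by the factor $(A/(c\varepsilon))^\theta$. This factor is independent of $\rho$, is bounded on $(0,2]$, and equals $1+O(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. So under Assumption 4, with $\varepsilon=2/d$ and $K\to1$, the best seeding ratio at time exponent $1+\rho$ is
$$\Big(2\pm O\Big(\frac{\log d}{d}\Big)\Big)\,\rho^{-2/(d+2)}\qquad(d\to\infty),$$
uniformly in $\rho<c$.

The analysis also improves the guarantees of existing samplers.

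**Theorem 6 (Existing samplers).** Suppose that Assumption 1 holds and that the first center $c_1$ is uniform in $\mathcal X$.

1. Suppose that, given the past, each later center equals $x$ with probability at least $\rho\,\mathrm{dist}(x,C)^2/\mathrm{cost}(\mathcal X,C)$. Here $C$ is the current set of centers and $0<\rho\le1$. Then the expected ratio is at most $2K\big(815/(\varepsilon\rho)\big)^\varepsilon$.
2. Suppose that $\mathcal X$ is centered and that the later centers are drawn independently with probabilities proportional to $\|x\|^2+\|c_1\|^2$. Then the expected ratio is at most $2K(Ak^\varepsilon/\varepsilon)^\theta=O(Kk^{\varepsilon^2})$.

Part 1 covers $k$-means++, where $\rho=1$. It also covers Qkmeans run without the cutoff on rejections and without the optional projection, provided that its ANNS answers are valid. Part 2 concerns the proposal distribution of Qkmeans with the rejection step deleted.

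### 1.2 Comparison with prior work

**Almost linear time algorithms.** Table 1 lists the closest results. To our knowledge, the best earlier tradeoff is the ratio $O(1/\rho)$ of Jiang, Jin, Lou and Lu [12], which needs no assumption on the data. The rejection sampling approach of [23] originates in [22] and uses the ANNS structure of [6].

| Approach | Time | Approximation ratio | Assumption |
|---|---|---|---|
| Cohen-Addad et al. [6] | $\widetilde O(nD+n^{1+O(\rho)})$ | $O(\rho^{-3}\log k)$ | none |
| Dupré la Tour, Saulpic [9] | $\widetilde O(nD+n^{1+O(\rho)})$ | $O(\rho^{-3})$ | none |
| Jiang et al. [12] | $\widetilde O(nD+n^{1+O(\rho)})$ | $O(\rho^{-1})$ | none |
| Shah et al. [23] | $O(nD)+\widetilde O(k^{1+\varepsilon+\rho})$ | $O(\rho^{-2}\log k)$ | manifold |
| Theorem 3 | $\widetilde O(nD+k^{1+\rho})$ | $2K(A/(\varepsilon\rho))^\theta$ | scaling law |
| Theorem 3 | $\widetilde O(nD)$ | $O(K\log^{2\theta}(n\Delta))$ | scaling law |
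| Theorem 5(1) | $O((nD)^{1+\rho})$ | above $2(c/\rho)^\theta$ for seeding | light bulb |

*Table 1: Time and quality of fast $k$-means algorithms.*

**Oversampling.** Sampling extra centers gives a constant-factor approximation [1, 15, 26]. See [13] for recent work in this regime. Inequalities of the form
$$\text{new cost}\ \le\ O(\mathrm{opt}_j)+O(j/s)\cdot\text{old cost}$$
for one round of $s$ samples underlie the analyses of $k$-means$\|$ [4, 5, 15]. Our Lemma 7 has this form. It has leading constant $2$ and allows adaptive, distorted sampling.

Applying the earlier inequalities to a labelled $O(1/\rho)$-approximate clustering would already give the exponent $\theta$, with a larger leading constant. We have not seen this consequence stated. The sharp leading constant and the matching lower bound need the arguments given here.

**Noisy sampling.** The works [11, 21] study $k$-means++ with perturbed probabilities on arbitrary data, where a factor $\log k$ is unavoidable. Theorem 6(1) allows arbitrarily large perturbations, under Assumption 1.

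**Facility location.** Our first stage is a facility location routine. It borrows the use of radii from Mettu and Plaxton [16], random opening from Meyerson [17], and the use of local random priorities from [7, 18]. The charging of sampling steps to optimal clusters goes back to [3, 19].

## 2 Seeding Algorithm

The algorithm first finds at most $k/2$ preliminary centers, together with an upper bound on each point's distance to them. It then samples further centers in proportion to the squares of these bounds. The next lemma explains why loose bounds do little harm.

We use the identity $\mathbf E[\mathrm{cost}(P,\{y\})]=2\,\mathrm{opt}_1(P)$ for $y$ uniform in $P$ [3].

**Lemma 7 (Sampling lemma).** Start with a nonempty set $C_0$ and a number $\Lambda>0$. In step $i=1,\dots,s$, form $C_i$ by adding at most one data point to $C_{i-1}$. Suppose that, given the past, each $x\in\mathcal X$ is the added point with probability at least $\mathrm{dist}(x,C_{i-1})^2/\Lambda$. Then, for every $j$,
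$$\mathbf E[\mathrm{cost}(\mathcal X,C_s)]\le2\,\mathrm{opt}_j+\frac{6j\Lambda}{s}.$$

*Proof.* Fix a cluster $P$ of an optimal $j$-clustering, with centroid $\mu$. Put $z_x=\|x-\mu\|$ and
$$\lambda_i=\mathrm{dist}(\mu,C_{i-1}),\qquad P_i=\{x\in P:\mathrm{dist}(x,C_{i-1})^2>2z_x^2\},\qquad p_i=\frac{|P_i|\lambda_i^2}{3\Lambda}.$$
We have $\mathrm{dist}(x,C_{i-1})\le\lambda_i+z_x$ and $(\lambda_i+z_x)^2-2z_x^2\le2\lambda_i^2$. Hence
$$\mathrm{cost}(P,C_{i-1})-2\,\mathrm{opt}_1(P)\le2|P_i|\lambda_i^2=6\Lambda p_i.\tag{2}$$

For $x\in P_i$, the triangle inequality gives $\lambda_i\le(1+1/\sqrt2)\,\mathrm{dist}(x,C_{i-1})$. So the conditional probability $q_i(x)$ of adding $x$ is at least $\lambda_i^2/(3\Lambda)$. When a point $x\in P_i$ is added, *mark* the step with probability $\lambda_i^2/(3\Lambda q_i(x))$, using fresh randomness. Given the past, step $i$ is marked with probability $p_i$. If it is marked, the added point is uniform in $P_i$.

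Let $\tau$ be the first marked step, with $\tau=\infty$ if there is none. Given the history before step $i$ and the event $\tau=i$, the expected final cost of $P$ is at most
$$\sum_{x\in P\setminus P_i}2z_x^2+2\,\mathrm{opt}_1(P_i)\le2\,\mathrm{opt}_1(P).$$
If $\tau=\infty$, we average (2) over $i$. Since costs never increase, the final cost is at most
$$2\,\mathrm{opt}_1(P)+\frac{6\Lambda}{s}\sum_{i\le\min(\tau,s)}p_i .$$
The last sum is nonnegative and has expectation $\mathbf{Pr}[\tau\le s]\le1$. Therefore $\mathbf E[\mathrm{cost}(P,C_s)]\le2\,\mathrm{opt}_1(P)+6\Lambda/s$. Summing over the clusters completes the proof. ∎

An *$\alpha$-structure* for $Y\subseteq\mathcal X$ maps every query $x\in\mathcal X$ to a point $y\in Y$ with $\|x-y\|^2\le\alpha\,\mathrm{dist}(x,Y)^2$.

**Fact 8 (ANNS).** After $\widetilde O(nD)$ preprocessing, the following can be built for any nonempty $Y\subseteq\mathcal X$.

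1. A *coarse* $\alpha_0$-structure with $\alpha_0=O(\log^2(n\Delta))$, construction time $\widetilde O(|Y|)$ and query time $\widetilde O(1)$.
2. For fixed $\rho$, a *fine* $\alpha$-structure with $\alpha=O(1/\rho)$, construction time $\widetilde O(|Y|^{1+\rho})$ and query time $\widetilde O(|Y|^\rho)$.

Answers are deterministic after construction. The preprocessing and each construction fail with probability at most $(n\Delta)^{-b}$, for any desired constant $b$.

Both structures are standard. First apply a Johnson–Lindenstrauss projection to dimension $q=O(\log(n\Delta))$. Then treat each dyadic radius $R$ separately, with $O(\log(n\Delta))$ independent repetitions. For part 1, a randomly shifted grid of side $2\sqrt qR$ keeps a pair at distance at most $R$ together with probability at least $1/2$, and its cells have diameter $2qR$. For part 2, use the structure of Andoni and Indyk [2]. For distance approximation $t$ it has query exponent $1/t^2+o(1)$ and construction exponent $1+1/t^2+o(1)$. Take $t^2=2/\rho$.

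---

**Algorithm 1: Trial$(r)$**

1. Give each $x$ an independent level $\ell(x)\ge0$ with $\mathbf{Pr}[\ell(x)\ge i]=4^{-i}$. Put $r_x=r2^{-\ell(x)}$. Reject if some level exceeds $\lceil\log_4(100n)\rceil$.
2. Build a coarse structure for the points of each nonempty level. For every $x$, compute
$$e_0(x)=\min_y\big(\|x-y\|+r_y\big),$$
where $y$ ranges over $x$ and the answers of these structures to $x$.
3. Put $Y=\{x:e_0(x)=r_x\}$ and $Z=\sum_xe_0(x)^2$. Reject if $|Y|>\alpha_0k$ or $Z>\alpha_0kr^2$.
4. Build a fine structure for each nonempty level of $Y$. Define
$$e_1(x)=\min_y\big(\|x-y\|/\sqrt\alpha+r_y\big),$$
where $y$ ranges over $x$ and the answers of these structures to $x$. Evaluate $e_1$ only on demand.
5. Put $B=\{y\in Y:e_1(y)=r_y\}$. Reject if $|B|>k/2$.
6. Estimate $W=\sum_{x\in\mathcal X}e_1(x)^2$ by averaging $Ze_1(x)^2/e_0(x)^2$ over $O(\alpha_0^2\log(n\Delta))$ samples from the distribution $e_0^2/Z$. Reject if the estimate exceeds $2kr^2$. Otherwise accept.

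---

**Algorithm 2: Seed$(\mathcal X,k,\rho)$**

1. Let $C$ consist of one uniform data point. If $k<1000$, go to step 5.
2. For $r=2^i/\sqrt{2n}$, with $i=0,1,\dots$ and $r\le2\sqrt n\Delta$, run $O(\log(n\Delta))$ independent copies of Trial$(r)$. Stop at the first accepted trial. If none is accepted, go to step 5.
3. Add the set $B$ of the accepted trial to $C$.
4. Perform $s=\lfloor k/2\rfloor-1$ rounds. In each round, draw up to $\lceil\alpha_0\rceil$ proposals from $e_0^2/Z$, keeping a proposal $x$ with probability $\min(1,e_1(x)^2/e_0(x)^2)$. Add the first kept proposal, if any, to $C$.
5. Pad $C$ to $k$ data points arbitrarily and return it.

---

The $\widetilde O(nD)$ variant uses coarse structures in step 4 of Algorithm 1, with $\alpha=\alpha_0$.

**Lemma 9 (First stage).** Let $k\ge1000$. With probability at least $1-(n\Delta)^{-3}$, some trial is accepted and the accepted trial satisfies
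$$r^2\le4\,\mathrm{opt}_h/h,\qquad W\le3kr^2,$$
$$e_1(x)\le e_0(x)\quad\text{and}\quad\mathrm{dist}(x,B)^2\le\alpha\,e_1(x)^2\qquad(x\in\mathcal X).$$

Thus the bounds $\alpha e_1(x)^2$ sum to $O(\alpha\,\mathrm{opt}_h)$. The factor $\alpha$ is paid once, although ANNS is used both to choose $B$ and to estimate distances to it. Appendix A proves Lemma 9 and deduces Theorems 2, 3 and 6.

## 3 Hard Instances

In our hard instance, each point is cheap or expensive according to its distance from a few hidden siblings. A good seeding must favor the expensive points. We show that any noticeable preference of this kind solves the light bulb problem.

Fix $\varepsilon\in(0,2]$, $\nu\in(0,1/100]$ and a small $\gamma>0$. Let $m\to\infty$, and put
$$k=m\lceil\log m\rceil,\qquad D=\lceil\log m\rceil^2,\qquad G=\nu k^{1+\varepsilon}/\varepsilon.$$
Define
$$v_i=\begin{cases}G\big(i^{-\varepsilon}-(i+1)^{-\varepsilon}\big),&1\le i<k,\\ \nu,&k\le i<k+\lceil k/\varepsilon\rceil.\end{cases}$$
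This sequence is nonincreasing, by convexity and because $v_{k-1}\ge G\varepsilon k^{-1-\varepsilon}=\nu$. Let $u$ be the number of terms exceeding $1$. For $i\le u$ put $w_i=v_i$. For $i>u$, let $w_i$ be $v_i$ rounded down to a number of the form $\nu(1+\gamma)^t$, with $t$ a nonnegative integer. The rounded values split the indices $i>u$ into $O(1)$ nonempty *classes*.

All sign vectors below are scaled to unit length. The dataset has three kinds of points, listed in uniformly random order.

- **Outer points.** For $i\le u$, the point $x_i$ is $\sqrt{w_i}$ times a uniform sign vector.
- **Class points.** The class with value $w$ has its own $m$ independent uniform sign vectors, called *parents*. They are not included in the dataset. Each point $x_i$ of the class chooses a uniform parent and flips each coordinate with probability $\eta_w\le1/2$, where $4\eta_w(1-\eta_w)=w$. Distinct points with the same parent are *siblings*.
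- **Probes.** There are $m-1$ further uniform sign vectors, each assigned the value $w=1$.

The class points and probes form the *core*, of size $n_{\rm c}$. We write $w_x$ for the value assigned to a point $x$.

**Lemma 10 (Geometry of the instance).** For large $m$,
$$\frac k\varepsilon+\frac{3k}4\le n_{\rm c}\le\frac{3k}\varepsilon,\qquad \sum_{i>u}w_i\ge\frac{1-o(1)}{1+\gamma}\,\nu^{-\theta}\,\frac{\nu k}{\varepsilon}.\tag{3}$$
With probability $1-o(1)$ the following also hold.

1. Uniformly over all pairs, $\|x-y\|^2$ equals $(1\pm o(1))\,2w_x$ for siblings, and $(1\pm o(1))(\|x\|^2+\|y\|^2)$ otherwise.
2. Uniformly for $1\le j\le k$,
$$\frac{1-o(1)}{1+\gamma}\,G(j+1)^{-\varepsilon}\le\mathrm{opt}_j\le(1+o(1))\,Gj^{-\varepsilon}.$$

In particular, $\mathrm{opt}_k$ is about $\nu k/\varepsilon$. An algorithm that cannot tell the classes apart pays about $2w_x$ for each class point it misses. By (3), this produces the ratio $2(\Omega(1/\nu))^\theta$. Appendix B gives the proof and the reduction.

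## 4 Conclusion, Limitations, Future Directions

Under a scaling law with exponent $2/d$, the effect of ANNS error on seeding drops from $1/\rho$ to $\rho^{-2/(d+2)}$. Under the light bulb hypothesis this exponent is optimal, and no such gain is possible for labelling.

The lower bounds are conditional. They do not cover algorithms that return centers outside the dataset and no labels. The hard instances obey the scaling law but are not samples from a fixed manifold, so stronger geometric assumptions may allow better ratios. We have not optimized the constant $A$ or evaluated the algorithm experimentally. It also remains open whether the exponent $\varepsilon$ in Theorem 6(1) can be replaced by $\theta$.

# Appendix

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## A Theoretical Analysis of the Seeding Algorithm

### A.1 One trial

For the analysis, define
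$$e(x)=\min_{y\in\mathcal X}\big(\|x-y\|+r_y\big),\qquad \tilde e(x)=\min\Big(r,\ \min_{y\ne x}\big(\|x-y\|+r_y\big)\Big).$$
Here $y\ne x$ refers to indices. We have $e(x)=\min(r_x,\tilde e(x))$, and $\tilde e(x)$ is independent of $r_x$.

**Lemma 11.** If the ANNS structures are valid, then for every $x\in\mathcal X$,
$$e_1(x)\le e(x)\le e_0(x)\le\sqrt{\alpha_0}\,e(x),\qquad \mathrm{dist}(x,B)\le\sqrt\alpha\,e_1(x).$$

*Proof.* Let $y$ attain the minimum defining $e(x)$. Clearly $e(x)\le e_0(x)$. The coarse answer at the level of $y$ shows that $e_0(x)\le\sqrt{\alpha_0}\,e(x)$.

We must have $e(y)=r_y$, since otherwise the triangle inequality would give a smaller value for $e(x)$. As $e(y)\le e_0(y)\le r_y$, it follows that $y\in Y$. The fine answer at the level of $y$ now shows that $e_1(x)\le e(x)$.

We prove the last inequality by induction in increasing order of $r_x$. If $e_1(x)=r_x$, then $e_0(x)=r_x$ too, so $x\in B$. Otherwise $e_1(x)=\|x-z\|/\sqrt\alpha+r_z$ for some $z$ with $r_z<r_x$. Since $e_1(z)\le r_z$, induction gives
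$$\mathrm{dist}(x,B)\le\|x-z\|+\sqrt\alpha\,e_1(z)\le\sqrt\alpha\,e_1(x).\qquad∎$$

**Lemma 12.** For every integer $h\ge1$,
$$\mathbf E\sum_x\tilde e(x)^2\le9\,\mathrm{opt}_h+48hr^2 .$$

*Proof.* The distribution of the radii satisfies
$$\mathbf{Pr}[r_y\le t]\le\frac{t^2}{r^2}\quad(t\ge0),\qquad \mathbf{Pr}[r_y\le t]\ge\frac{t^2}{4r^2}\quad(0\le t\le r).\tag{4}$$
Fix a cluster $P$ of an optimal $h$-clustering, with centroid $\mu$. If $|P|\le3$, it contributes at most $3r^2$.

Otherwise put $\sigma^2=\mathrm{opt}_1(P)/|P|$. At least half of $P$ lies within distance $\sqrt2\sigma$ of $\mu$. So for each $x\in P$ there are at least $|P|/4$ such points other than $x$. Let $t_x$ be the smallest of their radii. By (4), and since $t_x\le r$,
$$\mathbf{Pr}[t_x>t]\le\exp\big(-|P|t^2/(16r^2)\big)\qquad(t\ge0).$$
Hence $\mathbf E[t_x^2]\le16r^2/|P|$.

Now $\tilde e(x)\le\|x-\mu\|+\sqrt2\sigma+t_x$. Squaring and summing shows that $P$ contributes at most $3\big(3\,\mathrm{opt}_1(P)+16r^2\big)$ in expectation. Sum over the clusters. ∎

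### A.2 Proof of Lemma 9

Call the levels of a trial *good* if they pass step 1 and
$$\sum_x\tilde e(x)^2\le kr^2,\qquad\#\{x:r_x\le\tilde e(x)\}\le\frac k2,\qquad\#\{x:r_x\le\sqrt{\alpha_0}\,\tilde e(x)\}\le\alpha_0k .$$

Suppose that $r^2\ge\mathrm{opt}_h/h$. By Lemma 12, the first quantity has expectation at most $57hr^2$. By (4) and the independence of $r_x$ and $\tilde e(x)$, the other two have expectations at most $57h$ and $57\alpha_0h$. Step 1 rejects with probability at most $1/100$. By Markov's inequality, the levels fail to be good with probability at most
$$\frac1{100}+\frac{4\cdot57h}{k}<\frac14 .$$

Some cluster of any $h$-clustering contains two distinct locations, so $1/2\le\mathrm{opt}_h\le n\Delta^2$. The list of scales therefore contains an $r$ with $\mathrm{opt}_h/h\le r^2\le4\,\mathrm{opt}_h/h$. Imagine that the levels of all trials are drawn in advance. With probability at least $1-(n\Delta)^{-3}$, all of the following hold.

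- Some trial at this scale has good levels.
- Every ANNS structure that is built is valid.
- Every estimate in step 6 has error at most $kr^2$.

The last item follows from Hoeffding's inequality, because each sampled term lies in $[0,Z]\subseteq[0,\alpha_0kr^2]$.

On this event, a trial with good levels is accepted if it is reached. Indeed, Lemma 11 shows that $x\in Y$ implies $r_x\le\sqrt{\alpha_0}\,\tilde e(x)$ and that $x\in B$ implies $r_x\le\tilde e(x)$. It also gives $Z\le\alpha_0kr^2$ and $W\le kr^2$.

So the first accepted trial has $r^2\le4\,\mathrm{opt}_h/h$. Its estimate in step 6 certifies $W\le3kr^2$. The remaining claims are in Lemma 11. ∎

### A.3 Proof of Theorem 2

If $k<1000$, then $h=1$. The uniform point alone has expected cost $2\,\mathrm{opt}_1\le2000(j/k)\,\mathrm{opt}_h$. Assume now that $k\ge1000$.

**Approximation.** Condition on a first stage satisfying Lemma 9. A single proposal is kept with probability $W/Z$, and a kept proposal has distribution $e_1^2/W$. We use $Z\le\alpha_0kr^2$ and $1-\exp(-t)\ge t/(1+t)$. Each round adds $x$ with probability
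$$\frac{e_1(x)^2}{W}\Big(1-(1-W/Z)^{\lceil\alpha_0\rceil}\Big)\ \ge\ \frac{e_1(x)^2}{W+kr^2}\ \ge\ \frac{\mathrm{dist}(x,B)^2}{4\alpha kr^2}.$$
The current centers always contain $B$. So Lemma 7 applies with $\Lambda=4\alpha kr^2=O(\alpha\,\mathrm{opt}_h)$ and $s\ge k/3$. The conditional expected cost is at most
$$2\,\mathrm{opt}_j+O(\alpha j/k)\,\mathrm{opt}_h .$$
A failed first stage contributes at most $(n\Delta)^{-3}\cdot n\Delta^2\le2\,\mathrm{opt}_h/k$ to the expectation. This is absorbed in the second term.

**Running time.** There are $\widetilde O(1)$ trials, each with $O(\log n)$ levels. Steps 1–3 of a trial take time $\widetilde O(nD)$. Fine structures are built only when $|Y|\le\alpha_0k=\widetilde O(k)$, so they take time $\widetilde O(k^{1+\rho})$.

The whole algorithm evaluates $e_1$ only $\widetilde O(k)$ times, each in time $\widetilde O(k^\rho+D)$. Sampling from $e_0^2/Z$ takes time $O(\log n)$ using prefix sums. The total is $\widetilde O(nD+k^{1+\rho})$. With coarse structures throughout, it is $\widetilde O(nD)$. ∎

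### A.4 Proof of the main theorem

**Lemma 13 (Balancing).** Suppose that Assumption 1 holds, and let $a\ge2$. If $\Phi\le2\,\mathrm{opt}_1$ and
$$\Phi\le2\,\mathrm{opt}_j+a\,\frac jk\,K\,\mathrm{opt}_k\qquad(1\le j\le k),$$
then $\Phi\le2K(\mathrm e^3a/\varepsilon)^\theta\,\mathrm{opt}_k$.

*Proof.* Put $p=(\varepsilon/a)^{1/(1+\varepsilon)}\le1$. Then $ap=\varepsilon p^{-\varepsilon}$ and $p^{-\varepsilon}=(a/\varepsilon)^\theta$.

If $pk<1$, then $\Phi\le2Kk^\varepsilon\,\mathrm{opt}_k\le2Kp^{-\varepsilon}\,\mathrm{opt}_k$. Otherwise take $j=\lceil pk\rceil\le2pk$, which gives
$$\Phi\le(2p^{-\varepsilon}+2ap)K\,\mathrm{opt}_k=2(1+\varepsilon)p^{-\varepsilon}K\,\mathrm{opt}_k .$$
Finally, $1+\varepsilon\le\mathrm e^\varepsilon\le\mathrm e^{3\theta}$ because $\varepsilon\le2$. ∎

*Proof of Theorem 3.* Since $k/h\le2000$, Assumption 1 gives $\mathrm{opt}_h\le2000^2K\,\mathrm{opt}_k$. The uniform first center ensures that the expected cost is at most $2\,\mathrm{opt}_1$. By Theorem 2, Lemma 13 applies with $a=O(1/\rho)$, or with $a=O(\log^2(n\Delta))$ for the variant. The factor $\varepsilon^{-\theta}$ is bounded on $(0,2]$. ∎

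### A.5 Proof of Theorem 6

**Part 1.** Let $\Phi_t$ be the cost after $t$ centers. Put
$$H=Kk^\varepsilon\,\mathrm{opt}_k,\qquad p=\frac{\varepsilon\rho}{576},\qquad M=\frac{2Hp^{-\varepsilon}}{1-\varepsilon/4}.$$
Then $\mathrm{opt}_j\le Hj^{-\varepsilon}$ for $j\le k$. We prove by induction that $\mathbf E[\Phi_t]\le Mt^{-\varepsilon}$ for $t\le k$.

If $pt<1$, then $\mathbf E[\Phi_t]\le2\,\mathrm{opt}_1\le2H\le Mt^{-\varepsilon}$.

Otherwise let $t'=\lceil t/2\rceil$, $s=t-t'\ge t/3$ and $j=\lceil pt\rceil\le2pt$. Condition on the history of the first $t'$ steps, and apply Lemma 7 with $\Lambda=\Phi_{t'}/\rho$. Taking expectations and using $2^\varepsilon\le4$, we get
$$\mathbf E[\Phi_t]\le2H(pt)^{-\varepsilon}+\frac{36p}{\rho}\cdot4Mt^{-\varepsilon}=\Big(2Hp^{-\varepsilon}+\frac\varepsilon4M\Big)t^{-\varepsilon}=Mt^{-\varepsilon}.$$
The claim follows at $t=k$, because $1-\varepsilon/4\ge2^{-\varepsilon/2}$ on $[0,2]$ and $576\sqrt2<815$.

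**Part 2.** The case $k=1$ is immediate. For $k\ge2$, note that $\|x-c_1\|^2\le2(\|x\|^2+\|c_1\|^2)$. Given $c_1$, Lemma 7 therefore applies with $s=k-1$ and $\Lambda=2(\mathrm{opt}_1+n\|c_1\|^2)$.

Since $\mathbf E[\Lambda]=4\,\mathrm{opt}_1$, the expected cost is at most $2\,\mathrm{opt}_j+48(j/k)\,\mathrm{opt}_1$. Apply Lemma 13 with $a=48k^\varepsilon$. ∎

## B Theoretical Analysis of the Hard Instances

In this appendix, asymptotic notation refers to $m\to\infty$ with $\varepsilon,\nu,\gamma$ fixed.

### B.1 Proof of Lemma 10

**Counting.** Put $T(j)=\sum_{i\ge j}v_i$. Since $Gk^{-\varepsilon}=\nu k/\varepsilon$, telescoping gives
$$T(j)=(1\pm o(1))\,Gj^{-\varepsilon}\qquad\text{uniformly for }1\le j\le k+1 .$$
For $i<k$, the mean value theorem places $v_i$ between $\nu(k/(i+1))^{1+\varepsilon}$ and $\nu(k/i)^{1+\varepsilon}$. Hence $u=(1\pm o(1))\,\nu^{1/(1+\varepsilon)}k$. In particular, $m\le u\le k/4$ for large $m$.

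The bounds on $n_{\rm c}=k+\lceil k/\varepsilon\rceil-u+m-2$ follow. So does the second part of (3), because $\sum_{i>u}w_i\ge T(u+1)/(1+\gamma)$.

**Distances.** Condition on which parent each point chooses. The coordinates are then independent. The expected inner products of the unit sign vectors involved are:

- $1-2\eta_w$ between a class point and its parent;
- $(1-2\eta_w)^2=1-w$ between siblings;
- $0$ between the sign vectors of any other two data points.

There are $O(k^2)$ such pairs. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these inner products are within $(\log m)^{-1/3}$ of their means. Since $w\ge\nu$, this proves item 1. It also shows that a class point with parent $a$ has squared distance $(1\pm o(1))w$ from $(1-2\eta_w)a$.

**Lower bound on $\mathrm{opt}_j$.** Item 1 and $\|x\|^2\ge w_x$ give $\|x-y\|^2\ge(1-o(1))(w_x+w_y)$ for every pair. Delete the probes, which cannot increase the optimum. Consider a partition into at most $j$ clusters, and let $P(x)$ be the cluster of $x$. The cost of the partition is
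$$\sum_P\frac1{|P|}\sum_{\{x,y\}\subseteq P}\|x-y\|^2\ \ge\ (1-o(1))\sum_xw_x\Big(1-\frac1{|P(x)|}\Big).\tag{5}$$
The numbers $1/|P(x)|$ lie in $[0,1]$ and sum to at most $j$. So the last sum is at least the total of all but the $j$ largest values $w_i$. That total is at least $T(j+1)/(1+\gamma)$.

**Upper bound on $\mathrm{opt}_j$.** First let $j\le m\sqrt{\log m}$. Use the origin and $x_1,\dots,x_{j-1}$ as centers. The cost is at most $T(j)+n_{\rm c}$. In this range $k/j\to\infty$, so $n_{\rm c}=o(Gj^{-\varepsilon})$.

For larger $j$, use the origin, all $O(m)$ scaled parents $(1-2\eta_w)a$, and $x_1,\dots,x_{j'-1}$. Here $j'=j-O(m)=(1-o(1))j$ is chosen so that there are $j$ centers in total. The cost is at most
$$(1+o(1))\,T(j')+m=(1+o(1))\,Gj^{-\varepsilon}.\qquad∎$$

### B.2 Embedding a light bulb instance

Let $\kappa$ be the constant in Assumption 4. Set
$$c=\kappa/1200,\qquad\eta=2\rho/\kappa,\qquad\nu=4\eta .$$
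For $\rho<c$ we have $\nu<1/100$, and also
$$c/\rho\le\mathrm e^{-5}/\nu.\tag{6}$$
Choose $\gamma\le\delta/2$ small enough that
$$\frac{\mathrm e^{-4\theta}-2\gamma}{1+\gamma}>\mathrm e^{-5\theta}.\tag{7}$$

Let $\mathcal E$ be the event of Lemma 10. On $\mathcal E$ and for large $m$, the instance satisfies (1) and $\mathrm{opt}_k\le(1+o(1))\nu k/\varepsilon$. Its aspect ratio is $O(k^{3/2})\le n^2$, so after rescaling by $\nu^{-1/2}$ all its distances lie in $[1,n^2]$. We omit this rescaling below, since it does not affect ratios.

Suppose that an algorithm as in Theorem 5 exists. We stop it at its time bound and replace any invalid output by an arbitrary valid one. It is then defined on every input.

Take a light bulb instance with noise $\eta$, and split its $D^2$ coordinates into $D$ blocks of length $D$. For each class $w$ and each block, form a dataset as follows.

1. Use the restrictions of $a_1,\dots,a_m$ to the block as the parents of class $w$.
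2. Flip the coordinates of every restricted $b_j$ independently, so that the total flip probability of the planted pair becomes $\eta_w$. This is possible because $\eta_w\ge w/4\ge\eta$. Insert these $m$ vectors in the dataset.
3. Generate all but one of the points of class $w$, all other classes, and the outer points as in Section 3. Shuffle the dataset.

Then run the algorithm on this dataset.

Condition on $(i^*,j^*)$. The vector $b_{j^*}$ serves as the remaining point of class $w$, and the other $b_j$ serve as probes. The parents are identically distributed, independent and absent from the dataset. So fixing the parent index of one point changes neither the law of the points nor that of the sibling relation. Each dataset therefore has exactly the distribution of Section 3. For a fixed class, the runs on different blocks are independent.

There are $O(D)$ runs, with total time
$$m^{1+\rho+o(1)}=O(m^{1+\kappa\eta}).$$

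It now suffices to produce a list of $m\,\mathrm{polylog}\,m$ pairs that contains $(i^*,j^*)$ with probability $1-o(1)$. With probability $1-o(1)$, the planted pair has normalized inner product $1-2\eta\pm o(1)$ and every other pair has normalized inner product $o(1)$. So checking the list identifies the planted pair, which contradicts Assumption 4.

### B.3 Proof of Theorem 5(1)

Let $f_w$ be the probability that a given point of class $w$ is selected. Let $f_*$ be the same probability for a given probe. These probabilities are over the dataset, its order and the algorithm's coins. They are well defined by symmetry.

**Claim.** For all large $m$, some class has $|f_w-f_*|>\gamma$.

Suppose not. At most $k$ points are selected, so $n_{\rm c}(f_*-\gamma)\le k$. Hence every class has $f_w\le k/n_{\rm c}+2\gamma$. By (3),
$$1-\frac k{n_{\rm c}}\ge\frac{1-\varepsilon/4}{1+3\varepsilon/4}\ge\mathrm e^{-5\varepsilon/4}\ge\mathrm e^{-4\theta}.$$

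All data points have norm at least $1$, and class points have $w_x\le1$. So on $\mathcal E$, Lemma 10(1) shows that each unselected class point costs at least $(2-o(1))w_x$. Using (3) again,
$$\mathbf E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\ \ge\ (2-o(1))\,\frac{\mathrm e^{-4\theta}-2\gamma}{1+\gamma}\;\nu^{-\theta}\,\frac{\nu k}\varepsilon .$$
On the other hand, the assumed guarantee and (6) give
$$\mathbf E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\ \le\ (2+o(1))\,\mathrm e^{-5\theta}\,\nu^{-\theta}\,\frac{\nu k}\varepsilon .$$
These bounds contradict (7), which proves the claim.

For each class, record the fraction of the $D$ blocks in which each $b_j$ is selected. In the runs for class $w$, this fraction has mean $f_w$ for $j=j^*$ and mean $f_*$ otherwise. By Hoeffding's inequality, all fractions are within $\gamma/3$ of their means, except with probability $O(m)\exp(-2\gamma^2D/9)=o(1)$.

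For the class given by the claim, $j^*$ then has the strictly largest or the strictly smallest fraction. Taking both extremes for every class gives $O(1)$ candidates for $j^*$. Pairing each candidate with all $m$ indices $i$ gives the required list. ∎

### B.4 Proof of Theorem 5(2)

Restrict the returned partition to the core, which cannot increase its cost. Let $P(x)$ be the restricted cluster of $x$, and let $s_x$ be the fraction of its members that are siblings of $x$.

On $\mathcal E$, distinct core points that are not siblings have squared distance $2\pm o(1)$. By the pairwise expression for the cost on the left of (5),
$$\mathrm{cost}\ \ge\ (1-o(1))\sum_{x\in\text{core}}\Big(1-\frac1{|P(x)|}-s_x\Big)\ \ge\ (1-o(1))\Big(n_{\rm c}-k-\sum_xs_x\Big).$$
By (3) and $\varepsilon\le2$, we have $n_{\rm c}-k\ge k/(2\varepsilon)$. By (6), $c/\rho\le1/(4\nu)$. So the assumed guarantee gives $\mathbf E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\le(1+o(1))\,k/(4\varepsilon)$. It follows that
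$$\mathbf E\sum_xs_x\ge\Big(\frac14-o(1)\Big)\frac k\varepsilon .$$
Probes have no siblings, and $n_{\rm c}\le3k/\varepsilon$. Hence, for large $m$, the points of some class have $\mathbf E[s_x]\ge1/13$.

In each run for class $w$, and for each $b_j$, choose a uniform member of $P(b_j)$. If it is a point of class $w$ that we generated from a parent $a_i$, add $(i,j)$ to the list. The list has $O(mD)$ entries.

All siblings of $b_{j^*}$ were generated by us from $a_{i^*}$. So for the class found above, each block independently adds $(i^*,j^*)$ with probability at least $1/13$. The list therefore contains the planted pair with probability at least $1-(12/13)^D=1-o(1)$. ∎
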